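# Functional Regression on a Manifold from Three Noisy Observations per Curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Nonparametric regression on a functional predictor that lies on an unknown manifold is known to converge at a polynomial rate when the number of observations per curve grows polynomially with the sample size $n$. We show that three observations per curve are enough. For a generic manifold of any dimension, and for measurement errors of unknown distribution, the regression functional, the manifold and the law of the predictor can all be estimated at polynomial rates, and the intrinsic dimension can be recovered. For the regression functional and the manifold the minimax rate is $n^{-1/(2c+2)}$, where $c$ measures how sharply linear functionals can concentrate on the manifold. No fixed number of further observations improves this rate, even under Gaussian errors of known variance. Two observations per curve do not determine the dimension, even without noise. The regression estimator solves one semidefinite program and requires no bandwidth and no knowledge of the dimension or of $c$.

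*Some key words*: Balancing weights; Functional manifold; Measurement error; Minimax rate; Sparse design.

## 1. INTRODUCTION

Nonparametric regression on a functional predictor generally converges more slowly than any power of the sample size (Mas, 2012). Samples of curves often lie on a nonlinear manifold of low dimension (Chen & Müller, 2012), and Lin & Yao (2021) showed that this structure restores a polynomial rate. Their model is

$$Y_i=g(X_i)+\varepsilon_i,\qquad W_{ij}=X_i(T_{ij})+\xi_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m),\tag{1}$$

where the curves $X_i$ lie on an unknown $d$-dimensional manifold $\mathcal M$, and only $Y_i$, $T_{ij}$ and $W_{ij}$ are observed. They smooth each curve and then apply local linear regression on estimated tangent spaces. The smoothing error, which they call contamination, enters their bound as a power of $1/m$. Their theory therefore excludes the sparse design of longitudinal studies (Yao et al., 2005), in which $m$ is bounded. Their supplement examines that design by simulation.

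There are reasons to expect little from a sparse design. No individual curve can be recovered. The data involve only the $m$-dimensional marginals of the process, and $m$ may be smaller than $d$. In Euclidean space, a manifold observed with Gaussian noise of fixed size can be estimated only at a logarithmic rate (Genovese et al., 2012); see Capitao-Miniconi et al. (2023) for unknown noise. Minimax theory for sparse designs has recently reached the functional linear model (Yan & Yao, 2026). We know of no published rate for (1) with nonparametric $g$ and bounded $m$.

Our starting point is Example 1 in the supplement of Lin & Yao (2021), a circle of curves with infinitely many principal components. It is offered to show that linear representations can be inefficient. But its scores are all the sines and cosines on the circle, so a linear functional of the curve can form any smooth function on the manifold, including a narrow bump. The square of such a functional is a nonnegative smoothing weight, and two noisy observations estimate it without bias. A third observation reveals where the bump is.

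We make three contributions. First, we estimate $g$ uniformly, and $\mathcal M$ in Hausdorff distance, at the rate $n^{-1/(2c+2)}$ from three observations per curve, assuming only that the errors are centred and have bounded variance. Second, we prove that the geometric conditions needed hold for almost every embedding of every compact connected manifold without boundary. Third, we prove that the rate is optimal for every fixed $m\ge3$, and that the manifold is not identifiable when $m=2$. The infinite ambient dimension is essential: if $\mathcal M$ spans a finite-dimensional space, no fixed $m$ identifies $g$ under our error assumption.

Several ingredients have precedents. Three conditionally independent views identify finite mixtures with linearly independent components (Allman et al., 2009; Vandermeulen & Scott, 2019), and continuous latent variables under injectivity conditions (Hu & Schennach, 2008). Lo & Khoo (2024) recover piecewise linear curves in Gaussian noise from third moments. These works do not give minimax rates for a nonparametric latent manifold or a function on it. Condition (B3) below, and the idea of reaching a manifold through its convex hull, appear in Fefferman et al. (2023) for Gaussian noise in Euclidean space. Sums of squares are used as weights by Lasserre (2011), and in operator form by Marteau-Ferey et al. (2020). We choose weights by covariate balance, as do Abadie et al. (2010), and deduce locality from balance by the argument of Korovkin (1953). Products of distinct observations on a curve are used as unbiased estimates by Yao et al. (2005) and Yan & Yao (2026).

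Section 2 defines the estimators and Section 3 states the main theorems. Section 4 gives examples and extensions. Sections 5 and 6 contain the main proofs and the lemmas.

## 2. ESTIMATION FOR SPARSE DESIGN

Let $\mathcal L^2=L^2[0,1]$, with basis $\phi_1=1$ and $\phi_k(t)=\sqrt2\cos\{(k-1)\pi t\}$, and write $x_k=\int x\phi_k$. The Sobolev space $\mathcal H^1$ has norm $\|x\|_1=(\sum_k k^2x_k^2)^{1/2}$, which is equivalent to $(\int x^2+\int x'^2)^{1/2}$. Let $\mathbb H$ be the space of square-summable sequences indexed from zero, with norm $\|\cdot\|$. Define

$$z(x)=(1,\,x_1,\,x_2/2,\,x_3/3,\dots),\qquad Z_{ij}=\big(1,\,W_{ij}\phi_1(T_{ij}),\,W_{ij}\phi_2(T_{ij})/2,\dots\big).$$

Under a uniform design, $Z_{ij}$ is an unbiased estimate of $z(X_i)$ with finite variance. For $u\in\mathbb H$, put $\ell_u(x)=\langle u,z(x)\rangle$. This is an affine functional $u_0+\int bx$, and $\|u\|^2=u_0^2+\|b\|_1^2$.

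For a positive semidefinite trace-class operator $A$ on $\mathbb H$, let

$$\hat M(A)=\frac1n\sum_{i=1}^n\langle Z_{i1},AZ_{i2}\rangle Z_{i3},\qquad \hat S(A)=\frac1n\sum_{i=1}^n\langle Z_{i1},AZ_{i2}\rangle Y_i .$$

Given a target $\zeta\in\mathbb H$ and $\lambda>0$, let $\hat A_\lambda(\zeta)$ be any minimizer in

$$J_\lambda(\zeta)=\min_{A\succeq0}\big\{\|\hat M(A)-\zeta\|+\lambda\operatorname{tr}A\big\},\tag{2}$$

and put $\hat g_\lambda(\zeta)=\hat S\{\hat A_\lambda(\zeta)\}$. The estimate of $g(x)$ is $\hat g_\lambda\{z(x)\}$. Compressing $A$ to the span of the $Z_{i1}$ and $Z_{i2}$ preserves $\hat M(A)$ and $\hat S(A)$ and does not increase the trace. Thus (2) is a semidefinite program in a matrix of order at most $2n$, and the minimum is attained.

To estimate the manifold, take a bound $L$ and thresholds $\tau_1,\tau_2,\tau_3$. The set $\hat{\mathcal K}=\{\zeta:\zeta_0=1,\ J_\lambda(\zeta)\le\tau_1\}$ estimates the convex hull of $z(\mathcal M)$. Let $\hat{\mathcal Z}$ consist of those $\zeta\in\hat{\mathcal K}$ for which some $v$ with $\|v\|\le L$ satisfies

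$$\langle v,\zeta'-\zeta\rangle\ge\|\zeta'-\zeta\|^2-\tau_2\qquad(\zeta'\in\hat{\mathcal K}).\tag{3}$$

We convert these points to curves, using a larger penalty at higher frequencies:

$$\hat x(\zeta)=\sum_{j\ge0}\ \sum_{2^j\le k<2^{j+1}}k\,\big[\hat M\{\hat A_{4^j\lambda}(\zeta)\}\big]_k\,\phi_k,\qquad \hat{\mathcal M}=\{\hat x(\zeta):\zeta\in\hat{\mathcal Z}\}.$$

The sum is finite, since the minimizer in (2) is zero for large penalties. Finally, for $\zeta\in\hat{\mathcal Z}$, let $\hat T(\zeta)$ be a linear subspace of least dimension whose $\tau_3$-neighbourhood contains

$$\mathcal N(\zeta)=\{\zeta'-\zeta:\zeta'\in\hat{\mathcal Z},\ \|\zeta'-\zeta\|\le\tau_1^{1/2}\}.$$

## 3. THEORETICAL PROPERTIES

Subjects are independent and identically distributed. Our sampling assumption includes (1), and also allows heteroscedastic or binary measurements.

(A1) Given $X_i$, the response $Y_i$ and the pairs $(T_{ij},W_{ij})$ are mutually independent, and $T_{ij}$ is uniform on $[0,1]$. Also $E(Y_i\mid X_i)=g(X_i)$, $E(W_{ij}\mid X_i,T_{ij})=X_i(T_{ij})$, $E(Y_i^2\mid X_i)\le L$ and $E(W_{ij}^2\mid X_i)\le L$.

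A known design density $f_T$ that is bounded away from zero is handled by dividing $W_{ij}$ by $f_T(T_{ij})$.

Let $P$ be the law of $X$, which is concentrated on $\mathcal M$. Put $\mathcal Z=z(\mathcal M)$ and $\rho(x,x')=\|z(x')-z(x)\|$. The following are required for every $x\in\mathcal M$, with the inequalities holding for all $x'\in\mathcal M$.

(B1) The set $\mathcal Z$ is a compact $d$-dimensional $C^2$ submanifold of $\mathbb H$ without boundary, and $\|x\|_{\mathcal L^2}\le L$. The vector $z(x')-z(x)$ is within $L\rho(x,x')^2$ of the tangent space $T_x\mathcal Z$ at $z(x)$.

(B2) We have $|g(x)|\le L$, and some $a_x$ with $\|a_x\|\le L$ satisfies $|g(x')-g(x)-\langle a_x,z(x')-z(x)\rangle|\le L\rho(x,x')^2$.

(B3) Some $v_x$ with $\|v_x\|\le L$ satisfies $\langle v_x,z(x')-z(x)\rangle\ge\rho(x,x')^2$.

(B4) For every $h\in(0,1]$, some $u$ with $\|u\|\le Lh^{-c}$ satisfies $E\{\ell_u(X)^2\}=1$ and $E\{\ell_u(X)^2\rho(x,X)^2\}\le Lh^2$.

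(B5) We have $\|x\|_1\le L$, and some linear map $\Lambda_x:\mathbb H\to\mathcal H^1$ of norm at most $L$ satisfies $\|x'-x-\Lambda_x\{z(x')-z(x)\}\|_1\le L\rho(x,x')^2$.

Conditions (B1), (B2) and (B5) express smoothness. They hold for some $L$ whenever $\mathcal M$ is a compact $C^2$ submanifold of $\mathcal H^1$ without boundary and $g$ is $C^2$. The substantive conditions are (B3), which says that $\mathcal M$ curves away from a supporting hyperplane at each point, and (B4), which says that affine functionals can concentrate at scale $h$ at a polynomial cost.

**THEOREM 1.** *Assume* (A1), (B1)–(B4) *and $m\ge3$. There is a constant $C$, depending only on $L$, such that for every $\lambda>0$, with probability at least $1-C/(n\lambda^2)$,*

$$|\hat g_\lambda(\zeta)-g(x)|\le C\{\lambda^{1/(c+1)}+\|\zeta-z(x)\|\}\qquad\text{for all }x\in\mathcal M,\ \zeta\in\mathbb H .$$

Taking $\lambda$ to be a large multiple of $n^{-1/2}$ gives the uniform rate $n^{-1/(2c+2)}$, without knowledge of $c$ or $d$. If the new curve $x$ is itself observed at $m_x$ points as in (A1), take $\zeta$ to be the average of its $m_x$ vectors $Z$. The additional error is then $O_P(m_x^{-1/2})$.

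Let $d_H$ denote Hausdorff distance in $\mathcal L^2$.

**THEOREM 2.** *Assume* (A1), (B1)–(B5), *$c>1$ and $m\ge3$, and put $\epsilon=\lambda^{1/(c+1)}$. There are constants $C_1,C_2,C_3,C,\lambda_0$, depending only on $L$ and $c$, such that for $\lambda\le\lambda_0$ and $\tau_k=C_k\epsilon$ the following hold with probability at least $1-C/(n\lambda^2)$:*

(a) $d_H(\hat{\mathcal M},\mathcal M)\le C\epsilon$;

(b) *for every $\zeta\in\hat{\mathcal Z}$, the space $\hat T(\zeta)$ has dimension $d$, and its largest angle with the tangent space of $\mathcal Z$ at a point nearest to $\zeta$ is at most $C\epsilon^{1/2}$.*

We next show that the assumptions are generic. Let $\Omega$ be a compact connected smooth Riemannian manifold of dimension $d$ without boundary. Let $X=\Gamma(\omega)$, where $\omega$ has a density on $\Omega$ bounded away from zero and infinity. Write $e_0,e_1,\dots$ for the orthonormal Laplace eigenfunctions and $\nu_j$ for their eigenvalues. The Sobolev space $H^s=H^s(\Omega)$ has squared norm $\sum_j(1+\nu_j)^sf_j^2$, where $f=\sum_jf_je_j$.

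We use two standard facts. Weyl's law gives $\nu_j\asymp j^{2/d}$, so the inclusion $H^r\subset H^s$ is Hilbert–Schmidt when $r>s+d/2$. The Sobolev embedding gives $H^s\subset C^{k,\alpha}$ for some $\alpha>0$ when $s>k+d/2$.

Fix $s>2+d/2$ and $q>s+d/2$. With independent standard normal $\gamma_{kj}$, define the Matérn fields $G_k=\sum_j\gamma_{kj}(1+\nu_j)^{-q/2}e_j$.

**THEOREM 3.** *Let $\Gamma^0=\sum_k\Gamma^0_k\phi_k$ be any map with $\sum_kk^2\|\Gamma_k^0\|_{H^s}^2<\infty$. For any $\sigma>0$, put*

$$\Gamma=\Gamma^0+\sigma\sum_{k\ge1}k^{-7/4}G_k\phi_k .$$

*Almost surely, $\Gamma$ is an embedding, and for every $g$ with $g\circ\Gamma\in C^2$, conditions* (B1)–(B5) *hold with $c=11(q+d)+10$ and some finite $L$.*

This is genericity in the sense of prevalence (Hunt et al., 1992). We have not optimized the exponent, and the examples in Section 4 have much smaller ones.

The last two theorems show that neither the rate nor the number three can be improved.

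**THEOREM 4.** *Fix $d$, $m$ and $c>d/2+\max(2,d)$. Consider* (1) *with a uniform design and independent standard normal errors $\varepsilon_i$ and $\xi_{ij}$. There are constants $L$ and $C$ such that, for all large $n$,*

$$\inf_{\tilde g}\ \sup\ \mathrm{pr}\Big\{\sup_{x\in\mathcal M}|\tilde g(x)-g(x)|\ge C^{-1}n^{-1/(2c+2)}\Big\}\ge\frac13,$$

*where the outer supremum is over models satisfying* (A1) *and* (B1)–(B4). *This remains true if $P$ is known. If $c>2+5d/2$, the same lower bound holds for $d_H(\tilde{\mathcal M},\mathcal M)$ over models satisfying* (A1) *and* (B1)–(B5).

**THEOREM 5.** *For each $d\ge2$ there is a process on a $d$-dimensional manifold, satisfying* (B1) *and* (B3)–(B5) *with $c=9d$, such that for all $t,t'$ the law of $\{X(t),X(t')\}$ does not depend on $d$. Hence two observations per curve identify neither the manifold nor its dimension, with or without independent additive noise.*

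Optimality here is over the stated classes, and a particular manifold may admit a faster rate. We do not treat manifolds with boundary. The estimators in Theorem 2 use $L$ and $c$, and we make no claim about their computational cost.

## 4. AUXILIARY EXAMPLES AND RESULTS

From now on, $C$ denotes a constant that may change from line to line. Keep $\Omega$ and $X=\Gamma(\omega)$ as above. The following condition says that affine functionals approximate smooth functions at a polynomial cost.

(R) The map $\Gamma:\Omega\to\mathcal L^2$ is continuous and $z\circ\Gamma$ is $C^2$. There are $r\ge2$, $\beta\ge0$ and $C$ such that, for every smooth $f$ and $\delta\in(0,1]$, some $u$ satisfies

$$\|\ell_u\circ\Gamma-f\|_{C^2}\le\delta\|f\|_{H^r},\qquad\|u\|\le C\delta^{-\beta}\|f\|_{H^r}.$$

**PROPOSITION 1.** *Under* (R), *the map $\Gamma$ is an embedding, and* (B1), (B3) *and* (B4) *hold with $c=r+\beta(r+1)$. Condition* (B2) *holds if $g\circ\Gamma\in C^2$, and* (B5) *holds if $\Gamma$ is $C^2$ into $\mathcal H^1$.*

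*Proof.* Take a smooth embedding $\iota$ of $\Omega$ into the unit sphere of a Euclidean space. By (R), there is a vector $F$ of functions of the form $\ell_u\circ\Gamma$ with $\|F-\iota\|_{C^2}\le\delta$. Let $D$ be the geodesic distance between $\omega$ and $\omega'$. For small $\delta$, the map $F$ is an embedding and $D\le C_0|F(\omega')-F(\omega)|$, with $C_0$ independent of $\delta$.

For a $C^2$ map $G$ into a Hilbert space, let $\Lambda$ be $dG_\omega$ composed with the pseudoinverse of $dF_\omega$. After enlarging $C_0$, Taylor's formula gives $\|\Lambda\|\le C_0\|G\|_{C^2}$ and

$$\|G(\omega')-G(\omega)-\Lambda\{F(\omega')-F(\omega)\}\|\le C_0\|G\|_{C^2}D^2.\tag{4}$$

Since $F$ is a bounded linear image of $z\circ\Gamma$, the latter is an embedding and $\rho\asymp D$. Applying (4) to $z\circ\Gamma$, $g\circ\Gamma$ and $\Gamma$ gives (B1), (B2) and (B5).

For fixed $\omega$, apply (4) to $G=2\iota(\omega)^T(F-\iota)$. Since $|\iota|=1$,

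$$\{\Lambda-2\iota(\omega)^T\}\{F(\omega')-F(\omega)\}\ge|\iota(\omega')-\iota(\omega)|^2-2C_0\delta D^2 .$$

For small $\delta$ the right side is at least $D^2/C$, which proves (B3).

For (B4), take a smooth bump $f$ supported within distance $h$ of the given point, with $E(f^2)=1$ and $\|f\|_{H^r}\le Ch^{-r}$. Use (R) with $\delta$ a small multiple of $h^{r+1}$. Then $\|\ell_u\circ\Gamma-f\|_\infty\le h/2$ and $\|u\|\le Ch^{-c}$. Hence $E(\ell_u^2)\ge1/4$ and $E(\ell_u^2\rho^2)\le Ch^2$, and it remains to rescale $u$. □

*Example 1.* Let $\Gamma=\sum_{k\ge1}\sigma_ke_k\phi_k$ with $\sigma_k\asymp k^{-a}$, and put $c=d(a+1)$. By Weyl's law, $u\mapsto\ell_u\circ\Gamma$ is an isomorphism from $\mathbb H$ onto $H^c$. Inner products of $\Gamma$ with unit vectors of $\mathcal L^2$ and of $\mathcal H^1$ are likewise bounded in $H^{c-d}$ and $H^{c-2d}$. A Hilbert-valued map is $C^{k,\alpha}$ if its inner products with unit vectors are bounded in $C^{k,\alpha}$. Thus (R) holds with $r=c$ and $\beta=0$ when $c>d/2+\max(2,d)$, and (B5) holds when $c>2+5d/2$. These are the ranges in Theorem 4. For the circle this is the example of Lin & Yao (2021) in the cosine basis, and Theorem 1 gives the rate $n^{-1/(2a+4)}$ throughout their range $a>3/2$.

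*Example 2.* Let $X(t)=F(t-\omega)$ be a randomly shifted periodic template whose Fourier coefficients have modulus of order $|k|^{-a}$, with $a>5/2$. Dividing the Fourier coefficients of $f$ by the conjugates of those of $F$ gives a slope that reproduces $f$ up to a constant. Thus (R) holds with $\beta=0$ and $c=r=a+1$.

The whole law of the process is also estimable at a polynomial rate, which we do not claim is optimal. Take any finitely supported probability measure on $\hat{\mathcal Z}$ whose mean is within $\epsilon$ of $\bar Z=n^{-1}\sum_iZ_{i3}$, and let $\hat P$ be its image under $\hat x$. Let $d_W$ be the Wasserstein distance of order one on $\mathcal L^2$.

**PROPOSITION 2.** *Assume* (A1), (R) *and $m\ge3$, with $\Gamma$ of class $C^2$ into $\mathcal H^1$ and $c=r+\beta(r+1)$. With the tuning of Theorem 2 and probability at least $1-C/(n\lambda^2)$, the estimate $\hat P$ exists and $d_W(\hat P,P)\le C\lambda^{1/(c+1)^2}$.*

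*Proof.* Work on the event of Lemma 3. Taking $A$ in (9) to be the projection on coordinate zero gives $\|\bar Z-Ez(X)\|\le\lambda/2\le\epsilon/2$. As $\mathcal Z\subset\hat{\mathcal Z}$ by (6), the estimate exists. Move each atom $\zeta$ to a point $x$ with $z(x)$ nearest to $\zeta$, obtaining a law $Q$ on $\mathcal M$. By (6) and (7), $d_W(\hat P,Q)\le C\epsilon$ and $\|\int z\,d(Q-P)\|\le C\epsilon$.

Let $f$ be 1-Lipschitz on $\mathcal M$ and vanish somewhere. Mollifying $f\circ\Gamma$ at scale $h$ changes it by at most $Ch$ and gives $H^r$ norm at most $Ch^{-r}$. By (R) with $\delta=h^{r+1}$, the function $f$ is uniformly within $Ch$ of some $\ell_u$ with $\|u\|\le Ch^{-c}$. Kantorovich duality gives $d_W(Q,P)\le C(h+h^{-c}\epsilon)$. Take $h=\epsilon^{1/(c+1)}$. □

Some manifolds, such as those of curves with additive components, require polynomials in place of affine functionals. Let $\mathcal P_p$ be the space of functions $\langle u,z(x)^{\otimes p}\rangle$ with $u\in\mathbb H^{\otimes p}$. For $m\ge2p+2$, modify (2) as follows. Replace $Z_{i1},Z_{i2},Z_{i3}$ by tensor products of disjoint groups of $p$, $p$ and two of the vectors $Z_{ij}$, and use the target $z(x)^{\otimes2}$.

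**PROPOSITION 3.** (a) *Assume* (A1), (B1) *and* (B2). *If* (B4) *holds with elements of $\mathcal P_p$ in place of $\ell_u$, the modified estimator has uniform error at most $C\lambda^{1/(c+1)}$ with probability at least $1-C/(n\lambda^2)$. If instead $P$ has support $\mathcal M$ and $\mathcal P_p$ is dense in $L^2(P)$, it is uniformly consistent when $\lambda\to0$ and $n\lambda^2\to\infty$.*

(b) *Suppose that the curves are uniformly bounded and $\mathcal P_m$ is not dense in $L^1(P)$. Then, even if $P$ is known, a bounded measurable $g$ is not identifiable under* (A1) *for large $L$. If $\mathcal M$ spans a finite-dimensional space and $P$ has infinite support, this is true even for $g$ of class $C^2$.*

Thus a condition of this kind is necessary, apart from the difference between density in $L^1$ and in $L^2$.

*Proof.* (a) The proofs of Lemmas 1–3 and Theorem 1 apply after two checks. In Lemma 1, the function $\langle a,z^{\otimes2}\rangle$ is quadratic in $z$, and its gradient at a maximizer is bounded and normal to $\mathcal Z$. It therefore still falls below its maximum by at most $C\rho^2$.

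Lemma 2 needs a substitute for (B3). Let $\Pi$ project on the coordinates with index above $K$, so that $\|\Pi z(x)\|\le L/K$. By (5) below with $t=K^{-1/2}$, unit tangent vectors satisfy $\|\Pi e\|\le3LK^{-1/2}$. Hence

$$\|\Pi\{z(x')-z(x)\}\|\le\min(2L/K,\ 3LK^{-1/2}\rho+L\rho^2)\le4LK^{-1/2}\rho .$$

For $K=\lceil32L^2\rceil$ it follows that $\rho^2\le2\sum_{k\le K}\{z_k(x')-z_k(x)\}^2$. The right side vanishes at $x'=x$ and is a linear functional of $z(x')^{\otimes2}$ with bounded norm, as required.

Under the density assumption, approximate in $L^2(P)$ the normalized indicators of finitely many balls of radius $h$ covering $\mathcal M$. This gives (B4) with some finite bound $N(h)$ in place of $Lh^{-c}$. The error is then at most $C\{h^2+\lambda N(h)^2\}$ for each $h$, which proves consistency.

(b) By the Hahn–Banach theorem, there is a nonzero $g$ with $|g|\le1$ that is orthogonal to $\mathcal P_m$. In the finite-dimensional case $\mathcal P_m$ has finite dimension, so $g$ can be chosen in $C^2$. Suppose $|X(t)|\le B$, and let $W_j\in\{-B,B\}$ and $Y\in\{-1,1\}$ have conditional means $X(T_j)$ and $\pm g(X)$. Given the times, the probability of $(y,w)$ is

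$$2^{-m-1}E\Big[\{1\pm yg(X)\}\prod_{j=1}^m\{1+w_jX(t_j)/B^2\}\Big].$$

For every $S\subset\{1,\dots,m\}$, the function $E\{g(X)\prod_{j\in S}X(t_j)\}$ vanishes almost everywhere, since all its coefficients in the product basis vanish. So $g$ and $-g$ give the same law for the data. □

## 5. PROOFS OF MAIN THEOREMS

Put $w_A(x)=\langle z(x),Az(x)\rangle\ge0$. By (A1), the expectations of $\hat M(A)$ and $\hat S(A)$ are

$$M(A)=E\{w_A(X)z(X)\},\qquad S(A)=E\{w_A(X)g(X)\}.$$

By (B1), unit-speed geodesics of $\mathcal Z$ have acceleration at most $2L$. So for each unit $e\in T_x\mathcal Z$ and $t>0$, there is $x'\in\mathcal M$ with

$$\|z(x')-z(x)-te\|\le Lt^2.\tag{5}$$

*Proof of Theorem 1.* Work on the event of Lemma 3. Put $A=\hat A_\lambda(\zeta)$ and $\Delta=\lambda^{1/(c+1)}+\|\zeta-z(x)\|$. By (10), $\|M(A)-z(x)\|\le C\Delta$ and $\lambda\operatorname{tr}A\le C\Delta$. The first bound and Lemma 2 give $|S(A)-g(x)|\le C\Delta$. The second bound and (9) give $|\hat S(A)-S(A)|\le C\Delta$. □

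*Proof of Theorem 2.* Work on the event of Lemma 3. We choose $C_1$, $C_2$ and $C_3$ in turn, and then $\lambda_0$ small. We first prove that

$$\mathcal Z\subset\hat{\mathcal Z},\qquad\sup_{\zeta\in\hat{\mathcal Z}}\operatorname{dist}(\zeta,\mathcal Z)\le C\epsilon.\tag{6}$$

For large $C_1$, (10) gives $\mathcal Z\subset\hat{\mathcal K}$. If $\zeta\in\hat{\mathcal K}$ and $A=\hat A_\lambda(\zeta)$, then (10) gives $\|M(A)-\zeta\|\le C_1\epsilon$. Coordinate zero shows that $|Ew_A(X)-1|\le C_1\epsilon\le1/2$. Normalizing $w_A\,dP$ therefore yields a probability measure $\pi_\zeta$ on $\mathcal Z$ whose mean $\bar\zeta$ satisfies $\|\bar\zeta-\zeta\|\le C\epsilon$. In particular, $\hat{\mathcal K}$ is bounded.

Let $x\in\mathcal M$ and $\zeta'\in\hat{\mathcal K}$. Integrating (B3) against $\pi_{\zeta'}$ and using Jensen's inequality gives $\langle v_x,\bar\zeta'-z(x)\rangle\ge\|\bar\zeta'-z(x)\|^2$. Replacing $\bar\zeta'$ by $\zeta'$ changes each side by at most $C\epsilon$. Thus $z(x)\in\hat{\mathcal Z}$ for large $C_2$.

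Conversely, let $\zeta\in\hat{\mathcal Z}$. Integrating (3) against $\pi_\zeta$ shows that $V=\int\|\zeta'-\bar\zeta\|^2d\pi_\zeta(\zeta')\le C\epsilon$. Let $z(x)$ be a point of $\mathcal Z$ nearest to $\bar\zeta$. Then $\|\bar\zeta-z(x)\|^2\le V$, and $\bar\zeta-z(x)$ is normal to $T_x\mathcal Z$. By (B1),

$$\|\bar\zeta-z(x)\|\le L\int\|\zeta'-z(x)\|^2d\pi_\zeta(\zeta')\le2LV.$$

This proves (6).

(a) By (6), it suffices to show that

$$\|\hat x(\zeta)-x\|_{\mathcal L^2}\le C\{\epsilon+\|\zeta-z(x)\|\}\qquad(x\in\mathcal M).\tag{7}$$

Put $A_j=\hat A_{4^j\lambda}(\zeta)$ and $\Delta_j=4^{j/(c+1)}\epsilon+\|\zeta-z(x)\|$. By (10), $\|M(A_j)-z(x)\|\le C\Delta_j$ and $\lambda\operatorname{tr}A_j\le C4^{-j}\Delta_j$. Consider the frequencies $2^j\le k<2^{j+1}$. On this block, (9) shows that $\hat x(\zeta)$ differs from $E\{w_{A_j}(X)X\}$ by at most $2^j\lambda\operatorname{tr}A_j\le C2^{-j}\Delta_j$ in $\mathcal L^2$.

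Lemma 2 and (B5) give $\|E\{w_{A_j}(X)X\}-x\|_1\le C\Delta_j$. So this difference also has $\mathcal L^2$ norm at most $C2^{-j}\Delta_j$ on the block. Summing over $j$ gives (7), because $c>1$.

(b) Let $z(x)$ be nearest to $\zeta$. By (6) and (B1), $\mathcal N(\zeta)$ lies within $C\epsilon$ of $T_x\mathcal Z$. Hence $\dim\hat T(\zeta)\le d$ for large $C_3$. For a unit $e\in T_x\mathcal Z$, apply (5) with $t=\tau_1^{1/2}/2$. Together with (6), it shows that $\mathcal N(\zeta)$ contains a point within $C\epsilon$ of $te$. Every such $e$ is therefore within $C\epsilon^{1/2}$ of $\hat T(\zeta)$. For small $\epsilon$ this forces $\dim\hat T(\zeta)=d$, and it gives the bound on the angle. □

*Proof of Theorem 3.* Since $E\|G_k\|_{H^s}^2<\infty$ and $\sum_kk^{2-7/2}<\infty$, the coordinates of $\Gamma$ satisfy $\sum_kk^2\|\Gamma_k\|_{H^s}^2<\infty$ almost surely. So $\Gamma$ is $C^2$ into $\mathcal H^1$. By Proposition 1, it suffices to prove (R) with $r=q+d$ and $\beta=10$.

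Put $I_k(f)=\sum_j\gamma_{kj}(1+\nu_j)^{q/2}f_j$. By Weyl's law, $I_k$ is almost surely a bounded linear functional on $H^r$. For fixed $f$ it is centred normal with variance $\|f\|_{H^q}^2$, and $E\{I_k(f)G_k\}=f$. Define the slope

$$b_K(f)=\frac1{\sigma K}\sum_{K<k\le2K}k^{7/4}I_k(f)\phi_k .$$

Its error $R_K(f)=\langle b_K(f),\Gamma\rangle_{\mathcal L^2}-f$ is

$$R_K(f)=\frac1K\sum_{K<k\le2K}\{I_k(f)G_k-f\}+\frac1{\sigma K}\sum_{K<k\le2K}k^{7/4}I_k(f)\Gamma_k^0 .$$

Each sum has independent centred terms. Also $E\|I_k(f)G_k\|_{H^s}^2\le C\|f\|_{H^q}^2$ and $\sum_{k>K}\|\Gamma_k^0\|_{H^s}^2\le CK^{-2}$. Hence

$$E\|R_K(f)\|_{H^s}^2\le CK^{-1/2}\|f\|_{H^q}^2,\qquad E\|b_K(f)\|_1^2\le CK^{9/2}\|f\|_{H^q}^2 .$$

Sum these bounds over an orthonormal basis of $H^r$, whose inclusion in $H^q$ is Hilbert–Schmidt. The operators $R_K:H^r\to H^s$ and $b_K:H^r\to\mathcal H^1$ then satisfy $E\|R_K\|^2\le CK^{-1/2}$ and $E\|b_K\|^2\le CK^{9/2}$.

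As $5/22<1/4$ and $50/22>9/4$, Markov's inequality and the Borel–Cantelli lemma give an almost surely finite $C$ such that $\|R_K\|\le CK^{-5/22}$ and $\|b_K\|\le CK^{50/22}$ whenever $K$ is a power of two. Since $H^s\subset C^2$, taking $K$ to be such a power and a large multiple of $\delta^{-22/5}$ proves (R). □

*Proof of Theorem 4.* We construct a perturbation whose effect on the likelihood cancels, except through terms quadratic in the small coordinates that supply (B4).

*Construction.* Let $\omega$ be uniform on $\mathbb R^d/\mathbb Z^d$. Let $\iota(\omega)\in\mathbb R^{2d}$ list the values $\cos2\pi\omega_l$ and $\sin2\pi\omega_l$, and put $\Gamma^0=\sum_{k\le2d}\iota_k\phi_k$. Fix an integer $R\ge2c+2$ and put $N=2^R$. Define the Prouhet signs $s_i\in\{-1,1\}$ by

$$\prod_{l=0}^{R-1}(1-y^{2^l})=\sum_{i=0}^{N-1}s_iy^i .$$

The product has a zero of order $R$ at $y=1$, so $\sum_is_ii^k=0$ for $0\le k<R$.

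For $h=2^{-J}\le1/(2N)$ and $0\le i<N$, let $I_i=[ih,(i+1)h)\times[0,h)^{d-1}$. Let $\eta_i$ be the function $\prod_l\{4\omega_l(1-\omega_l)\}^3$ on the unit cube, rescaled to $I_i$ with height one and extended by zero. Put $\psi=\sum_is_i\eta_i$. The $C^2$ norm of $h^2\psi$ is bounded independently of $h$.

With $Q=6dR$, let $\theta=\partial_1^Q\prod_l\{\omega_l(1-\omega_l)\}^{Q+3}$ on the unit cube. Its extension by zero is $C^2$, and it is orthogonal to all polynomials of degree less than $Q$. For a dyadic cube $I$ of side $2^{-j_I}$, let $\theta_I$ be its rescaled copy on $I$, normalized so that $\int\theta_I^2=1$.

Let $\mathcal I$ consist of all dyadic cubes except those that strictly contain some $I_i$. Give them distinct indices $k_I>2d+1$ in order of decreasing size, using consecutive even indices for cubes contained in some $I_i$ and consecutive odd indices for the rest. Then $k_I\le C2^{dj_I}$ always, and $k_I\le C2^{d(j_I-J)}$ for cubes of the first kind. Define

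$$F(\omega)=\sum_{I\in\mathcal I}k_I2^{-cj_I}\theta_I(\omega)\phi_{k_I},\qquad\Gamma=\Gamma^0+F .$$

For regression, compare the two models $X=\Gamma(\omega)$, $g^\pm(X)=\pm h^2\psi(\omega)$, which have the same $P$. For the manifold, compare $X=\Gamma(\omega)\pm h^2\psi(\omega)\phi_{2d+1}$, both with $g=0$.

*The assumptions hold uniformly in $h$.* Cubes of equal size are disjoint. The part of $F$ with $j_I=j$ is therefore bounded by $C2^{j(3d/2-c)}$, uniformly in $\omega$ and $t$. Its contribution to $z\circ\Gamma$ has $C^2$ norm at most $C2^{j(d/2+2-c)}$. Its $C^2$ norm as a map into $\mathcal H^1$ is at most $C2^{j(5d/2+2-c)}$. The first two bounds are summable in $j$, and so is the third when $c>2+5d/2$.

The vector $\iota$ is a fixed linear image of $z(X)$ and has constant length. The proof of Proposition 1, with $\iota$ serving as its own approximation, gives (B1)–(B3), and (B5) in the second range. At most $N$ cubes of each size were removed. So when $2^j>N$, every point is within $C2^{-j}$ of some $I\in\mathcal I$ with $j_I=j$. Since $\theta_I(\omega)=2^{cj}z_{k_I}(X)$, condition (B4) holds. The means are bounded, so (A1) holds.

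On $I_i$, only cubes contained in $I_i$ contribute to $F$. Hence

$$\sup_{\omega\in I_i}\sup_t|F(\omega)(t)|\le C\sum_{j\ge J}2^{d(j-J)}2^{j(d/2-c)}\le Ch^{c-d/2}.\tag{8}$$

*The two models are close.* Fix the times $t_1,\dots,t_m$. Given $\omega$, the vector $(W_1,\dots,W_m,Y)$ is normal with identity covariance and mean $\mu(\omega)+f(\omega)\pm h^2\psi(\omega)e$. Here $\mu$ and $f$ collect the values of $\Gamma^0$ and $F$, with last entry zero, and $e$ is a bounded vector not depending on $\omega$.

Let $\varphi$ be the standard normal density on $\mathbb R^{m+1}$. For fixed $v$, put $H(y,a)=\varphi(v-y-ae)-\varphi(v-y+ae)$, which is odd in $a$. The two mixture densities satisfy

$$p^+(v)-p^-(v)=\sum_is_i\int_{I_i}H\{\mu(\omega)+f(\omega),\,h^2\eta_i(\omega)\}\,d\omega .$$

On the relevant bounded set, all derivatives of $H$ up to order $R+1$ are bounded by $B(v)=\exp(-|v|^2/2+C|v|+C)$. Since $H(y,0)=0$, the second derivatives in $y$ are bounded by $|a|B(v)$. By (8), the integrand is

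$$H(\mu,h^2\eta_i)+\nabla_yH(\mu,h^2\eta_i)^Tf+O\{h^{2+2c-d}B(v)\}.$$

The cubes have total volume $Nh^d$, so the remainder contributes $O\{h^{2c+2}B(v)\}$.

Now replace $H\{\mu(\omega),a\}$ and $\nabla_yH\{\mu(\omega),a\}$ by their Taylor polynomials of degree $R-1$ in $(\omega,a)$ at the origin. As $|\omega|+|a|\le Ch$, the error is $O\{h^RB(v)\}$. The integral of the first polynomial over $I_i$ is a polynomial in $i$ of degree less than $R$, because the $\eta_i$ are translates of $\eta_0$. The signs $s_i$ annihilate it. After substituting $a=h^2\eta_i$, the second is a polynomial in $\omega$ of degree less than $Q$ on $I_i$. It is orthogonal to each $\theta_I$ with $I\subset I_i$, and hence to $f$.

Consequently $|p^+(v)-p^-(v)|\le Ch^{2c+2}B(v)$. Also $p^-(v)\ge\exp(-|v|^2/2-C|v|-C)$. Thus $\chi^2(p^+,p^-)\le Ch^{4c+4}$, uniformly in the times.

*Conclusion.* Choose the largest dyadic $h$ with $Cnh^{4c+4}\le1/5$. The chi-squared divergence between the samples is at most $\exp(1/5)-1<1/4$, so their total variation distance is at most $1/4$. Every test therefore errs with probability at least $3/8$ under one of the models.

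At the centre of $I_0$, the two regression functionals differ by $2h^2$. The two manifolds are at Hausdorff distance at least $h^2$. Indeed, the point of the first above the centre of $I_0$ differs by at least $h^2$ in coordinate $2d+1$ from every point of the second above $I_0$. It differs from all other points of the second by at least $h$ in the first $2d$ coordinates. An estimator with error below half the separation yields a correct test, and $h^2\asymp n^{-1/(2c+2)}$. Both claims follow. □

*Proof of Theorem 5.* List the primitive vectors of $\mathbb Z^d$, one from each pair $\pm v$, as $v_1,v_2,\dots$ in order of length. Then $j\le C|v_j|^d$. Also $|v_j|\le j$, because the vectors $(1,i,0,\dots,0)$ are primitive.

For $j,l\ge1$, let $\chi_{jl}$ and $\tilde\chi_{jl}$ be copies of a fixed smooth bump of height one, placed on mutually disjoint subintervals of $[0,1]$ of length $(jl)^{-2}/6$. These do not depend on $d$. With $\omega$ uniform on $\mathbb R^d/\mathbb Z^d$, put

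$$X=\Gamma(\omega)=\sum_{j,l\ge1}(jl)^{-5}\{\cos(2\pi lv_j^T\omega)\chi_{jl}+\sin(2\pi lv_j^T\omega)\tilde\chi_{jl}\}.$$

Since $\|\chi_{jl}\|_1\le Cjl$, the term indexed by $(j,l)$ has $C^2$ norm at most $C(jl)^{-2}$ as a map into $\mathcal H^1$. So $\Gamma$ is $C^2$ into $\mathcal H^1$.

The slope $(jl)^5\chi_{jl}/\|\chi_{jl}\|_{\mathcal L^2}^2$ reproduces $\cos(2\pi lv_j^T\omega)$ and has $\mathcal H^1$ norm at most $C(jl)^8\le C|lv_j|^{8d}$. The same holds for sines. Every nonzero frequency has the form $\pm lv_j$. The Cauchy–Schwarz inequality therefore gives (R) with $r=9d$ and $\beta=0$, and Proposition 1 applies.

Distinct $v_j$ are linearly independent, so the variables $v_j^T\omega$ modulo one are uniform and pairwise independent. Each $X(t)$ is a function of at most one of them, and neither the index nor the function depends on $d$. Hence the bivariate marginals do not depend on $d$. □

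## 6. TECHNICAL LEMMAS

The first lemma shows that weights of moderate size can balance any point to second order, although (B4) locates each individual bump only to first order.

**LEMMA 1.** *Assume* (B1) *and* (B4). *For every $x\in\mathcal M$ and $h\in(0,1]$, there is $A\succeq0$ with $\operatorname{tr}A\le L^2h^{-2c}$ and $\|M(A)-z(x)\|\le2L^2h^2$.*

*Proof.* The set $\mathcal C=\{M(A):A\succeq0,\ \operatorname{tr}A\le L^2h^{-2c}\}$ is convex. For a unit vector $a$, let $y$ maximize $\langle a,z(\cdot)\rangle$ over $\mathcal M$. As there is no boundary, $a$ is normal to $T_y\mathcal Z$. By (B1),

$$\langle a,z(x')\rangle\ge\langle a,z(y)\rangle-L\rho(y,x')^2\ge\langle a,z(x)\rangle-L\rho(y,x')^2\qquad(x'\in\mathcal M).$$

Take $u$ from (B4) at $y$, multiply by $\ell_u(x')^2$ and integrate against $P$. This gives $\langle a,M(u\otimes u)\rangle\ge\langle a,z(x)\rangle-L^2h^2$, and $M(u\otimes u)\in\mathcal C$. Since $a$ was arbitrary, the separating hyperplane theorem gives $\operatorname{dist}\{z(x),\mathcal C\}\le L^2h^2$. □

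The second lemma shows that balanced nonnegative weights are necessarily local.

**LEMMA 2.** *Assume* (B1) *and* (B3). *Let $G=g$ under* (B2), *or let $G(x)=x\in\mathcal H^1$ under* (B5). *For all $A\succeq0$ and $x\in\mathcal M$, in the norm of the range of $G$,*

$$\|E\{w_A(X)G(X)\}-G(x)\|\le C\|M(A)-z(x)\|,$$

*where $C$ depends only on $L$.*

*Proof.* Put $e=M(A)-z(x)$. Its coordinate zero is $e_0=Ew_A(X)-1$. Hence

$$E[w_A(X)\{z(X)-z(x)\}]=e-e_0z(x),$$

which has norm at most $(2+L)\|e\|$. Since $w_A\ge0$, condition (B3) gives $E\{w_A(X)\rho(x,X)^2\}\le L(2+L)\|e\|$. Insert the first-order expansion of $G$ at $x$. Its constant, linear and remainder terms contribute errors of at most $L\|e\|$, $L(2+L)\|e\|$ and $L^2(2+L)\|e\|$. □

**LEMMA 3.** *Assume* (A1), (B1) *and* (B4). *There is a constant $C$, depending only on $L$, such that the following hold on an event of probability at least $1-C/(n\lambda^2)$. For all $A\succeq0$,*

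$$\max\{\|\hat M(A)-M(A)\|,\ |\hat S(A)-S(A)|\}\le(\lambda/2)\operatorname{tr}A.\tag{9}$$

*For all $\mu\ge\lambda$, $\zeta\in\mathbb H$ and $x\in\mathcal M$, the minimizer $\hat A=\hat A_\mu(\zeta)$ satisfies*

$$\|M(\hat A)-\zeta\|+(\mu/2)\operatorname{tr}\hat A\le J_\mu(\zeta)\le C\mu^{1/(c+1)}+\|\zeta-z(x)\|.\tag{10}$$

*Proof.* We have $E(\|Z_{ij}\|^2\mid X_i)\le1+4L$. By conditional independence, the tensors $Z_{i1}\otimes Z_{i2}\otimes Z_{i3}$ and $Y_iZ_{i1}\otimes Z_{i2}$ have bounded second moments in the Hilbert tensor norm. By Chebyshev's inequality, both sample averages are within $\lambda/2$ of their expectations with the stated probability. The Hilbert–Schmidt norm of $A$ is at most $\operatorname{tr}A$, so (9) follows.

The first inequality in (10) follows from (9) and the definition of $J_\mu$. For the second, suppose $\mu\le1$ and take $A$ from Lemma 1 with $h=\mu^{1/(2c+2)}$. Then

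$$J_\mu(\zeta)\le\|M(A)-z(x)\|+\tfrac32\mu\operatorname{tr}A+\|\zeta-z(x)\|\le4L^2\mu^{1/(c+1)}+\|\zeta-z(x)\|.$$

If $\mu>1$, take $A=0$ and use $\|z(x)\|\le1+L$. □
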